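\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ca}{\mathcal{C}_\alpha}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\SADD}{\mathrm{SADD}}
\newcommand{\tNP}{\tau_{\mathrm{NP}}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Quickest Change Detection with Slowly Accumulating Post-Change Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimax detection of a change from i.i.d.\ observations to independent, non-stationary observations is studied. The known general theorems give the optimal delay as $g^{-1}(\log\gamma)$, where $\gamma$ is the mean time to false alarm and $g$ is the cumulative Kullback--Leibler divergence. They assume a left-tail condition that forces $g$ to grow at least linearly. This condition is removed for a class of models containing all Gaussian mean profiles and exponential families with compact parameter sets. If $g$ grows slightly faster than logarithmically, the minimax delay is shown to be asymptotic to a sum of Neyman--Pearson miss probabilities, and a multiscale procedure attains it. The sum can exceed $g^{-1}(\log\gamma)$ by an unbounded factor. If $g(n)\sim c\log n$, the minimax delay is shown to be a power of $\gamma$ whose exponent has phase transitions at $c=1$ and $c=(3+\sqrt5)/2$. For a Gaussian mean decaying like $n^{-1/2}$, the delay is determined up to a constant factor except at the second transition, and the Cumulative Sum (CuSum) procedure is shown to lose a power of $\gamma$ whenever $c>1$.
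\end{abstract}

\begin{IEEEkeywords}
Quickest change detection, non-stationary observations, fading change, minimax delay, phase transition, multiplicative chaos.
\end{IEEEkeywords}

\section{Introduction}

In quickest change detection (QCD), an observer must raise an alarm soon after the law of a data stream changes, while keeping false alarms rare (see \cite{TNB} for an overview). Many changes fade after they occur: a pollutant disperses, or an intruder reduces its activity. Evidence then accumulates ever more slowly. This paper determines the best possible delay for such changes.

For i.i.d.\ models, Lorden \cite{Lorden} proved that the Cumulative Sum (CuSum) procedure is asymptotically minimax, Moustakides \cite{Moustakides} proved that it is exactly minimax, and Pollak \cite{Pollak} treated a conditional delay criterion. Lai \cite{Lai98} extended first-order optimality to dependent data whose information grows linearly. Yakir, Krieger and Pollak \cite{YKP} proved first-order optimality of the CuSum and Shiryaev--Roberts (SR) procedures for Gaussian mean shifts that vary in time, under regularity conditions. Delays comparable to the mean time to false alarm $\gamma$ occur in work on covert adversaries \cite{RNT}, where the post-change law may depend on $\gamma$. Our post-change laws are fixed.

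Our starting point is the theorem of Liang, Tartakovsky and Veeravalli \cite{LTV}. Let $g(n)$ be the Kullback--Leibler (KL) divergence carried by the first $n$ post-change observations. Assuming $\log g^{-1}(x)=o(x)$ and two tail conditions, they show that the minimax delay is asymptotic to $g^{-1}(\log\gamma)$ and is attained by a window-limited CuSum procedure. Huang, Lee and Xie \cite{HLX} recently removed the right-tail condition, made two regularity requirements explicit, and treated predictive procedures for unknown parameters. Both papers keep the left-tail condition. As shown in Section~\ref{s:known}, \emph{that condition excludes every sublinear $g$.}

We obtain the following results.
\begin{enumerate}
\item Without the left-tail condition, and without smoothness or monotonicity of the post-change profile, we identify the minimax delay as a sum of Neyman--Pearson miss probabilities (Theorem~\ref{t:main}). The identification is exact to first order if $\log g^{-1}(x)=o(x/\log^2x)$. It holds within a factor $(\log\gamma)^{o(1)}$ under the growth condition of \cite{LTV}.
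\item We give a procedure that attains this delay. It is also first-order optimal under the hypotheses of \cite{LTV,HLX} for known distributions.
\item Beyond the growth condition of \cite{LTV}, for $g(n)\sim c\log n$, we find the exponent of the minimax delay. The same procedure attains it (Theorem~\ref{t:log}).
\item For a Gaussian mean decaying like $n^{-1/2}$, we find the exact order of the delay for all but one value of $c$ (Theorem~\ref{t:order}). We show that CuSum has the wrong exponent for every $c>1$ (Theorem~\ref{t:cusum}).
\end{enumerate}

Several tools are borrowed. Restarting one-sided tests is due to Lorden \cite{Lorden}, and geometric grids of windows appear in Lai \cite{Lai95}. Weighting change points by survival probabilities, and the link between the summed delay and the SR statistic, are as in Pollak and Tartakovsky \cite{PT}. Dividing one likelihood ratio by a sum of them is a device of Siegmund and Yakir \cite{SY}. Our tilting estimates follow Bahadur and Ranga Rao \cite{BR}. Section~\ref{s:gauss} uses published results on multiplicative chaos and branching random walks, which are stated in the appendix.

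Section~\ref{s:super} treats super-logarithmic growth, and Section~\ref{s:log} treats logarithmic growth. Section~\ref{s:gauss} refines the latter for Gaussian observations, and Section~\ref{s:concl} concludes. Technical lemmas are proved in the appendix.

\section{Information Bounds and Optimal Detection for Super-Logarithmic Growth}\label{s:super}

Let $X_1,X_2,\dots$ be independent and $\Fc_n=\sigma(X_1,\dots,X_n)$. Under $\Pb_\nu$, the density of $X_n$ is $p_0$ for $n<\nu$ and $p_{1,n,\nu}$ for $n\ge\nu$. Under $\Pb_\infty$ there is no change. All densities are known and positive on the same set. For $n\ge0$ put
\[
S_\nu(n)=\sum_{i=\nu}^{\nu+n-1}\log\frac{p_{1,i,\nu}(X_i)}{p_0(X_i)},\qquad g_\nu(n)=\Eb_\nu S_\nu(n)<\infty,
\]
and let $g^{-1}(x)=\sup_\nu\inf\{n:g_\nu(n)>x\}$. This differs by at most one from the interpolated inverse in \cite{LTV}. The model is \emph{age-dependent} if $p_{1,n,\nu}$ depends only on $n-\nu$. In that case we often drop the subscript $\nu$.

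For a stopping time $\tau$, write $T=\tau-\nu+1$. The criteria of Lorden and Pollak are
\[
\WADD(\tau)=\sup_\nu\operatorname{ess\,sup}\Eb_\nu[T^+\mid\Fc_{\nu-1}],\qquad
\SADD(\tau)=\sup_\nu\Eb_\nu[T\mid\tau\ge\nu].
\]
The second supremum is over $\nu$ with $\Pb_\infty\{\tau\ge\nu\}>0$, and $\SADD\le\WADD$. Throughout,
\[
\gamma=1/\alpha,\qquad b=\log\gamma,\qquad N=\lceil2\gamma\rceil,\qquad \Ca=\{\tau:\Eb_\infty\tau\ge\gamma\},
\]
and the false alarm rate $\alpha$ is sufficiently small. Constants $C$ may change from line to line. They do not depend on $\alpha,\nu,n$ or $\tau$.

\subsection{Known Results and Their Scope}\label{s:known}

The left-tail condition of \cite{LTV} is
\begin{equation}\label{e:left}
\lim_{n\to\infty}\sup_{k\ge\nu\ge1}\Pb_\nu\{S_k(n)\le(1-\delta)g_\nu(n)\}=0\qquad\text{for all }\delta\in(0,1).
\end{equation}
In the form given in \cite{HLX}, the optimality theorem of \cite{LTV} is as follows. Suppose that \eqref{e:left} holds, that $g^{-1}$ is finite, and that the inverses of the $g_\nu$ are asymptotic to $g^{-1}$ uniformly in $\nu$. Suppose also that
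\begin{equation}\label{e:reg}
\lim_{\delta\downarrow0}\limsup_{x\to\infty}g^{-1}((1+\delta)x)/g^{-1}(x)=1.
\end{equation}
Then $\inf_{\Ca}\SADD\sim\inf_{\Ca}\WADD\sim g^{-1}(b)$.

Condition \eqref{e:left} forces linear growth. Fix $\nu$, and choose $m$ such that $g_\nu(m)\ge4$ and the supremum in \eqref{e:left}, with $n=m$ and $\delta=1/2$, is at most $1/4$. For every $k\ge\nu$, the event $\{S_k(m)>2\}$ has probability at least $3/4$ under $\Pb_\nu$ and at most $e^{-2}<1/4$ under $\Pb_\infty$. By Pinsker's inequality, every post-change block of length $m$ carries KL divergence at least $1/2$. Hence $g_\nu(\ell m)\ge\ell/2$. In particular, \eqref{e:left} fails for the decaying Gaussian mean simulated in \cite[Sec.~V-B]{LTV}.

\subsection{Information Bounds without the Left-Tail Condition}

For $a\in(0,1)$, define the threshold and the miss probability of the non-randomized Neyman--Pearson test by
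\[
t_{\nu,n}(a)=\inf\{t:\Pb_\infty\{S_\nu(n)>t\}\le a\},\qquad
\beta_{\nu,n}(a)=\Pb_\nu\{S_\nu(n)\le t_{\nu,n}(a)\}.
\]
Then $\beta_{\nu,n}$ is nonincreasing in $a$, and $\beta_{\nu,0}=1$. For $t=t_{\nu,n}(a)$,
\begin{equation}\label{e:np}
\Pb_\infty\{S_\nu(n)>t\}\le a\le\Pb_\infty\{S_\nu(n)\ge t\},\qquad t\le\log(1/a).
\end{equation}
The quantity that will replace $g^{-1}(b)$ is
\[
B_\nu(\alpha)=\sum_{0\le n<\gamma}\beta_{\nu,n}(\alpha).
\]

For $\rho\in(0,1]$, the \emph{tilted model} has post-change densities proportional to $p_{1,n,\nu}^\rho p_0^{1-\rho}$. Denote its laws by $\Pb_\nu^\rho$. With $\psi_{\nu,n}(\rho)=\log\Eb_\infty e^{\rho S_\nu(n)}$, its likelihood ratios are
\[
L^\rho_{k+n-1,k}=\exp\{\rho S_k(n)-\psi_{k,n}(\rho)\},\qquad n\ge0.
\]
We omit the superscript when $\rho=1$.

\begin{assumption}\label{a:be}
There is $C_0\ge1$ such that the following holds whenever $g=g_\nu(n)>0$ and $\rho\in[1/2,1]$. Under $\Pb^\rho_\nu$, the variance of $S_\nu(n)$ lies in $[g/C_0,C_0g]$. Its distribution function is uniformly within $C_0/\sqrt g$ of the normal one with the same mean and variance.
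\end{assumption}

\begin{example}\label{x:models}
For Gaussian observations with fixed variance and arbitrary post-change means, $S_\nu(n)$ is exactly normal with variance $2g$. Thus Assumption~\ref{a:be} holds. It also holds in a minimal exponential family in which $p_0$ has natural parameter $0$ and the post-change parameters lie in a compact convex set, containing $0$, in the interior of the parameter space. Indeed, tilting replaces a parameter $\theta$ by $\rho\theta$. The KL divergence and the tilted variance of the corresponding summand are of order $|\theta|^2$, and its third absolute central moment is $O(|\theta|^3)=O(|\theta|^2)$. The Berry--Esseen theorem gives the claim.
\end{example}

The usual change-of-measure argument bounds the probability of a false alarm in a window of length $n$ by $n\alpha$. We cannot afford the factor $n$. We remove it by showing that one alarm can be attributed to only a few change points. Define
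\[
R^\rho_{n,\nu}=\sum_{k=\nu}^{n+1}L^\rho_{n,k},\qquad
\Gamma^\rho_\nu(m)=\sup_{\nu\le n<\nu+m}\frac{R^\rho_{n,\nu}}{L^\rho_{n,\nu}}\quad(1\le m\le\infty).
\]
These variables involve no observation before time $\nu$.

\begin{lemma}\label{l:sr}
For each $\tau\in\Ca$ there is a probability vector $(w_\nu)$, supported where $\Pb_\infty\{\tau\ge\nu\}>0$, such that for all $\rho\in(0,1]$, $A>0$ and $K>1$,
\begin{align}
\sum_\nu w_\nu\Pb^\rho_\nu\{\tau<\infty,\ R^\rho_{\tau,\nu}\le A\mid\tau\ge\nu\}&\le2A\alpha,\label{e:sr1}\\
\sum_\nu w_\nu\Pb_\infty\{\tau<\infty,\ R^\rho_{\tau,\nu}\le KL^\rho_{\tau,\nu}\mid\tau\ge\nu\}&\le\alpha\bigl(1+2K\log(K\gamma)\bigr).\label{e:sr2}
\end{align}
\end{lemma}

\begin{proof}
Choose a finite $J$ with $D=\sum_{\nu\le J}\Pb_\infty\{\tau\ge\nu\}\ge\gamma/2$. Put $w_\nu=\Pb_\infty\{\tau\ge\nu\}/D$ for $\nu\le J$. On $\{\tau<\infty\}$ we have $R^\rho_{\tau,\nu}-R^\rho_{\tau,\nu+1}=L^\rho_{\tau,\nu}$ for $\nu\le\tau$, and $R^\rho_{\tau,\tau+1}=1$. Telescoping gives
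\[
\sum_{\nu\le\tau}L^\rho_{\tau,\nu}\mathbf 1\{R^\rho_{\tau,\nu}\le A\}\le A.
\]
Taking $\Pb_\infty$-expectations on $\{\tau<\infty\}$, changing measure in each term and dividing by $D$ proves \eqref{e:sr1}.

For \eqref{e:sr2}, Ville's inequality shows that the event $\{L^\rho_{\tau,\nu}>\gamma\}$ contributes at most $\alpha$. Suppose that $r\ge1$ indices $\nu\le\tau$ satisfy $R^\rho_{\tau,\nu}\le KL^\rho_{\tau,\nu}\le K\gamma$. At each of them, $R^\rho_{\tau,\nu+1}\le(1-1/K)R^\rho_{\tau,\nu}$. Hence $1\le(1-1/K)^rK\gamma$, so $r\le K\log(K\gamma)$. Take expectations and divide by $D$.
\end{proof}

To control $\Gamma^\rho_\nu$, put $k=\nu+j$ and $M_j=\sup_{n\ge k-1}L^\rho_{n,k}L^\rho_{k-1,\nu}/L^\rho_{n,\nu}$. Under $\Pb^\rho_\nu$, this is the supremum of a nonnegative martingale that starts at one and is independent of $\Fc_{k-1}$. Therefore
\begin{equation}\label{e:dom}
\Gamma^\rho_\nu(m)\le\sum_{j=0}^m\frac{M_j}{L^\rho_{\nu+j-1,\nu}},\qquad
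\Pb^\rho_\nu\{M_j>y\mid\Fc_{\nu+j-1}\}\le\frac1y.
\end{equation}

The growth condition of \cite{LTV} is
\begin{equation}\label{e:growth}
\log g^{-1}(x)=o(x)\qquad\text{as }x\to\infty.
\end{equation}
Put
\[
h_\alpha=\log\bigl(b\,g^{-1}(2b)\bigr),\qquad \eta_\alpha=\sqrt{h_\alpha/b}\,\log b,\qquad
\Gc=\{1-i/b:i\in\mathbb Z\}\cap[3/4,1].
\]
Under \eqref{e:growth}, we have $\log b\le h_\alpha=o(b)$. The next two lemmas are proved in the appendix.

\begin{lemma}\label{l:local}
Under Assumption~\ref{a:be} there is $\eps_0>0$ with the following property. Let $b/2<g_\nu(n)\le2b$ and $1\le h\le\eps_0b$, and suppose that $F=\Pb_\nu\{S_\nu(n)\le t\}\ge e^{-h}$. Then
\begin{equation}\label{e:loc1}
e^t\,\Pb_\infty\{S_\nu(n)\ge t\}\le C\sqrt{h/b}\,F.
\end{equation}
Moreover, for some $\rho\in\Gc$ and every $E\in\Fc_{\nu+n-1}$,
\begin{equation}\label{e:loc2}
\Pb_\nu(E\cap\{S_\nu(n)\le t\})\le C\sqrt h\,\Pb^\rho_\nu(E)\,F.
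\end{equation}
\end{lemma}

\begin{lemma}\label{l:stable}
Suppose that Assumption~\ref{a:be} and \eqref{e:growth} hold. For $\rho\in[3/4,1]$ and $K>1$,
\begin{equation}\label{e:gamma}
\Pb^\rho_\nu\{\Gamma^\rho_\nu(\infty)>K\}\le CK^{-1/4}.
\end{equation}
For $\alpha b^{-7}\le a\le\alpha b^7$,
\begin{equation}\label{e:stable}
e^{-C\eta_\alpha}B_\nu(\alpha)\le\sum_{n:\,g_\nu(n)\le2b}\beta_{\nu,n}(a)\le\sum_{n\ge0}\beta_{\nu,n}(a)\le e^{C\eta_\alpha}B_\nu(\alpha).
\end{equation}
\end{lemma}

\begin{theorem}\label{t:lower}
Under Assumption~\ref{a:be} and \eqref{e:growth},
\[
\inf_{\tau\in\Ca}\SADD(\tau)\ge e^{-C\eta_\alpha}\inf_\nu B_\nu(\alpha).
\]
\end{theorem}

\begin{proof}
Fix $\tau\in\Ca$, and put $K=b^4$ and $a=\alpha b^7$. Summing \eqref{e:sr2} over $\rho\in\Gc$ gives a total of $O(\alpha b^6)$. Hence there is a single $\nu$ such that
\[
\Pb_\infty\{\tau<\infty,\ R^\rho_{\tau,\nu}\le KL^\rho_{\tau,\nu}\mid\tau\ge\nu\}\le a\qquad\text{for all }\rho\in\Gc.
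\]
The event in this display contains $\{1\le T\le n,\ \Gamma^\rho_\nu(n)\le K\}$. On $\{S_\nu(n)\le t\}$, the density of $\Pb_\nu$ with respect to $\Pb_\infty$ on $\Fc_{\nu+n-1}$ is at most $e^t$. Since $S_\nu(n)$ and $\Gamma^\rho_\nu(n)$ are independent of $\{\tau\ge\nu\}$, we obtain, for all $n\ge1$, $t$ and $\rho\in\Gc$,
\begin{equation}\label{e:basic}
\Pb_\nu\{T>n\mid\tau\ge\nu\}\ge\Pb_\nu\{S_\nu(n)\le t\}-\Pb_\nu\{S_\nu(n)\le t,\ \Gamma^\rho_\nu(n)>K\}-e^ta.
\end{equation}

If $g_\nu(n)\le b/2$, take $t=3b/4$ and $\rho=1$. By Chebyshev's inequality and \eqref{e:gamma}, the right side of \eqref{e:basic} is at least $1-C/b$.

If $b/2<g_\nu(n)\le2b$ and $\beta_{\nu,n}(a)\ge e^{-h_\alpha}$, take $t=t_{\nu,n}(a)$ and take $\rho$ from Lemma~\ref{l:local}. The first term is then $\beta_{\nu,n}(a)$. By \eqref{e:loc2} and \eqref{e:gamma}, the second is at most $C\sqrt{h_\alpha}\,b^{-1}\beta_{\nu,n}(a)$. By \eqref{e:np} and \eqref{e:loc1}, the third is at most $C\sqrt{h_\alpha/b}\,\beta_{\nu,n}(a)$.

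The remaining $n$ with $g_\nu(n)\le2b$ have total miss probability at most $g^{-1}(2b)e^{-h_\alpha}=1/b$. Summing over $n\ge0$ gives
\[
\Eb_\nu[T\mid\tau\ge\nu]\ge\bigl(1-C\sqrt{h_\alpha/b}\bigr)\Bigl(\sum_{n:\,g_\nu(n)\le2b}\beta_{\nu,n}(a)-\frac1b\Bigr).
\]
The sum is at least one, so \eqref{e:stable} finishes the proof.
\end{proof}

\subsection{Asymptotically Optimal Detection by a Multiscale Neyman--Pearson Procedure}

Put $a=\alpha b^{-3}$ and $q=1+1/b$. For each $k\ge1$ and each $i\ge0$ with $q^i\le N$, let $m_{k,i}$ minimize $\beta_{k,m}(a)$ over $m\in\{\lfloor y\rfloor:q^i\le y<q^{i+1}\}$. Let $\mathcal M_k$ consist of $m_{k,0},m_{k,1},\dots$, stopping after the first one, if any, with $\beta_{k,m}(a)\le\alpha^2$. Define
\[
\tNP=N\wedge\inf\{k+m-1:\ k\ge1,\ m\in\mathcal M_k,\ S_k(m)>t_{k,m}(a)\}.
\]
Unlike CuSum, which uses one threshold, this procedure uses one significance level at every window length. The next two results do not need Assumption~\ref{a:be} or any growth condition.

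\begin{lemma}\label{l:fa}
For all sufficiently small $\alpha$, we have $\tNP\in\Ca$.
\end{lemma}

\begin{proof}
We have $|\mathcal M_k|\le1+\log N/\log q\le2b^2$. Hence $\Pb_\infty\{\tNP<N\}\le2Nb^2a\le6/b\le1/2$, and $\Eb_\infty\tNP\ge N/2\ge\gamma$.
\end{proof}

\begin{theorem}\label{t:upper}
With $a=\alpha b^{-3}$,
\[
\WADD(\tNP)\le(1+1/b)\sup_\nu\sum_{0\le n<N}\beta_{\nu,n}(a)+3\alpha.
\]
\end{theorem}

\begin{proof}
Let $q\le x<N$, and choose $i$ with $q^i\le x/q<q^{i+1}$. The windows $m_{\nu,0},\dots,m_{\nu,i}$ are at most $x$. On $\{T>x\}$, every retained window among them has failed to raise an alarm, and these failures are independent of $\Fc_{\nu-1}$. Either $m_{\nu,i}$ is retained, or an earlier retained window has miss probability at most $\alpha^2$. In both cases,
\[
\Pb_\nu\{T>x\mid\Fc_{\nu-1}\}\le\beta_{\nu,\lfloor x/q\rfloor}(a)+\alpha^2.
\]
This is trivial for $0\le x<q$. Since $T\le N$, integration over $0\le x<N$ gives the result.
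\end{proof}

\begin{theorem}\label{t:main}
Suppose that Assumption~\ref{a:be} and \eqref{e:growth} hold. Then
\[
e^{-C\eta_\alpha}\inf_\nu B_\nu(\alpha)\le\inf_{\Ca}\SADD\le\inf_{\Ca}\WADD\le\WADD(\tNP)\le e^{C\eta_\alpha}\sup_\nu B_\nu(\alpha),
\]
where $e^{C\eta_\alpha}=b^{o(1)}$. Suppose further that $\log g^{-1}(x)=o(x/\log^2x)$, and that the model is age-dependent or, more generally, $\inf_\nu B_\nu\sim\sup_\nu B_\nu$. Then, as $\alpha\to0$,
\[
\inf_{\Ca}\SADD\sim\inf_{\Ca}\WADD\sim\WADD(\tNP)\sim\sum_{0\le n<1/\alpha}\beta_{1,n}(\alpha).
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{t:lower}. The upper bounds follow from Lemma~\ref{l:fa}, Theorem~\ref{t:upper} and \eqref{e:stable}, since $B_\nu\ge1$ and $\eta_\alpha\ge1/b$. Condition \eqref{e:growth} gives $\eta_\alpha=o(\log b)$, and the stronger condition gives $\eta_\alpha\to0$.
\end{proof}

\begin{remark}
The procedure $\tNP$ is also first-order optimal under the hypotheses of Section~\ref{s:known}, even if Assumption~\ref{a:be} fails. By \eqref{e:np}, $\beta_{\nu,n}(a)\le\Pb_\nu(E^c)+\Pb_\infty(E)/a$ for every $E\in\Fc_{\nu+n-1}$. Cut the post-change data into blocks of length $m=g^{-1}((1+2\delta)b)$. Call the block starting at $k$ successful if $S_k(m)>(1+\delta)b$. A block succeeds with probability at most $e^{-(1+\delta)b}$ under $\Pb_\infty$. By \eqref{e:left}, it succeeds with probability at least $1-\eps$ under $\Pb_\nu$, where $\eps\to0$. For $\ell=\lfloor n/m\rfloor\ge1$, let $E$ be the event that at least half of the first $\ell$ blocks succeed. Then
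\[
\beta_{\nu,n}(a)\le2^\ell\bigl(\eps^{\ell/2}+a^{-1}e^{-(1+\delta)b\lceil\ell/2\rceil}\bigr).
\]
The sum of the right side over $\ell\ge1$ tends to zero. Theorem~\ref{t:upper} and \eqref{e:reg} now give $\WADD(\tNP)\le(1+o(1))g^{-1}(b)$.
\end{remark}

\begin{example}
Consider an age-dependent Gaussian mean profile with $\log g^{-1}(x)=o(x/\log^2x)$. Let $\xi$ be standard normal with distribution function $\Phi$, and let $z=\Phi^{-1}(1-\alpha)$, so that $z^2/2=b+O(\log b)$. For $g(n)>0$ we have $\beta_n(\alpha)=\Phi(z-\sqrt{2g(n)})$. By Theorem~\ref{t:main} and \eqref{e:stable}, both minimax delays are asymptotic to
\[
\Eb\bigl[g^{-1}\bigl((z+\xi)^2/2\bigr);\ \xi\ge-z\bigr].
\]
If the mean decays like $n^{-\theta}$ with $\theta<1/2$, dominated convergence reduces this to $g^{-1}(b)$. This establishes the minimax delay stated in \cite[Sec.~V-B]{LTV}.

Now let $g(n)=\log^p(n+1)$ with $p>1$. Then $g^{-1}(y^2/2)=\lfloor e^{f(y)}\rfloor$, where $f(y)=(y^2/2)^{1/p}$. Also $f(z)=b^{1/p}+o(1)$ and $f'(z)^2/2\sim p^{-2}b^{2/p-1}$. On $[0,\infty)$, the function $f$ is concave for $p>2$, linear for $p=2$ and convex for $p<2$. Comparing $f$ with its tangent at $z$, and using Fatou's lemma when $p>2$, gives
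\[
\frac{\inf_{\Ca}\WADD}{g^{-1}(b)}\longrightarrow
\begin{cases}1,&p>2,\\ e^{1/4},&p=2,\\ \infty,&1<p<2.\end{cases}
\]
Thus the formula $g^{-1}(b)$ does not extend to all models satisfying \eqref{e:growth}.
\end{example}

\section{Optimal Delay Exponent for Logarithmic Growth}\label{s:log}

We now turn to models for which \eqref{e:growth} fails.

\begin{assumption}\label{a:log}
The model is age-dependent. For some $c\ge0$ and every $\rho\in(0,1)$,
\[
\psi_n(\rho)=-c\rho(1-\rho)\log n+o(\log n).
\]
\end{assumption}

For Gaussian means, $\psi_n(\rho)=-\rho(1-\rho)g(n)$, so the assumption says that $g(n)/\log n\to c$. That limit also suffices in the exponential families of Example~\ref{x:models} if the post-change parameter tends to zero. In that case, Taylor's theorem shows that the increments of $\psi_n(\rho)$ and $-\rho(1-\rho)g(n)$ are asymptotically equal.

Put $c_*=(3+\sqrt5)/2$, the solution of $c=1+\sqrt c$, and
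\[
\chi(c)=\begin{cases}1,&0\le c\le1,\\ 2\sqrt c-c,&1\le c\le c_*,\\ 1/(c-1),&c\ge c_*.\end{cases}
\]

\begin{lemma}\label{l:lln}
Let Assumption~\ref{a:log} hold, and fix $\rho\in(0,1)$. Under $\Pb^\rho_1$, as $n\to\infty$,
\begin{align}
\max_{1\le j\le n}|S_1(j)-(2\rho-1)c\log j|&=o_P(\log n),\label{e:lln}\\
\max_{1\le j\le n}\log R^\rho_{j,1}&\le\max\{1,\rho^2c\}\log n+o_P(\log n).\label{e:rmax}
\end{align}
\end{lemma}

The appendix contains the proof.

\begin{theorem}\label{t:log}
Under Assumption~\ref{a:log}, each of $\inf_{\Ca}\SADD$, $\inf_{\Ca}\WADD$ and $\WADD(\tNP)$ equals $\gamma^{\chi(c)+o(1)}$ as $\alpha\to0$.
\end{theorem}

\begin{proof}
We begin with the lower bound. Fix $x,\rho\in(0,1)$ with $\rho^2cx<1$, and put $n=\lfloor\gamma^x\rfloor$. By \eqref{e:lln}, under $\Pb_1^\rho$,
\[
\log(L_{n,1}/L^\rho_{n,1})=-(1-\rho)^2c\log n+o_P(\log n).
\]
The model is age-dependent, so a change of measure shows, uniformly in $\tau$ and $\nu$, that
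\begin{equation}\label{e:untilt}
\Pb^\rho_\nu\{T>n\mid\tau\ge\nu\}\ge\tfrac12\quad\Longrightarrow\quad
\Eb_\nu[T\mid\tau\ge\nu]\ge n^{1-(1-\rho)^2c-o(1)}.
\end{equation}
Let $\tau\in\Ca$. By \eqref{e:sr1}, some $\nu$ satisfies
\begin{equation}\label{e:quarter}
\Pb^\rho_\nu\{\tau<\infty,\ R^\rho_{\tau,\nu}\le\gamma/8\mid\tau\ge\nu\}\le\tfrac14.
\end{equation}
Since $x\max\{1,\rho^2c\}<1$, \eqref{e:rmax} shows that, with probability tending to one, $R^\rho_{j,\nu}\le\gamma/8$ for all $\nu\le j<\nu+n$. Hence the premise of \eqref{e:untilt} holds, and
\[
\liminf_{\alpha\to0}b^{-1}\log\inf_{\Ca}\SADD\ge x\bigl(1-(1-\rho)^2c\bigr).
\]
Let $(x,\rho)$ increase to $(1,1)$ if $c\le1$, to $(1,c^{-1/2})$ if $1<c\le c_*$, and to $(c/(c-1)^2,\,1-1/c)$ if $c>c_*$. In each case the right side tends to $\chi(c)$.

For the upper bound, the case $c\le1$ follows from $\tNP\le N$. Otherwise fix $\rho\in(0,1)$, and put $a=\alpha b^{-3}$ and $t=t_n(a)$. Markov's inequality and \eqref{e:np} give $a\le e^{\psi_n(\rho)-\rho t}$ and $\beta_n(a)\le e^{\psi_n(\rho)+(1-\rho)t}$. Eliminating $t$ gives $\beta_n(a)\le a^{-(1-\rho)/\rho}e^{\psi_n(\rho)/\rho}$. By Theorem~\ref{t:upper},
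\[
\limsup_{\alpha\to0}b^{-1}\log\WADD(\tNP)\le\frac{1-\rho}{\rho}+\bigl(1-c(1-\rho)\bigr)^+.
\]
This equals $\chi(c)$ for $\rho=c^{-1/2}$ if $c\le c_*$, and for $\rho=1-1/c$ if $c>c_*$.
\end{proof}

\section{Exact Orders for Gaussian Observations with a Decaying Mean}\label{s:gauss}

In this section,
\begin{equation}\label{e:model}
X_n\sim\mathcal N(0,1)\ \ (n<\nu),\qquad X_n\sim\mathcal N(\mu_{n-\nu+1},1)\ \ (n\ge\nu),\qquad \mu_j=\sqrt{2c/j},
\end{equation}
where $c>0$. This is the model of \cite[Sec.~V-B]{LTV} at the excluded decay rate $1/2$. Here $g(n)=cH_n$ with $H_n=\sum_{j\le n}1/j$. Put
\[
\zeta(x)=\begin{cases}x,&c<1,\\ x(\log2x)^{-1/2},&c=1,\\ x^{2\sqrt c-c}(\log2x)^{-3\sqrt c/2},&c>1,\end{cases}
\qquad W_{k,m}=\sum_{l=k}^{k+m-1}L_{l+m-1,l}.
\]
The block SR statistic $W_{k,m}$ is a function of $X_k,\dots,X_{k+2m-2}$.

\begin{lemma}\label{l:chaos}
In the model \eqref{e:model}, the following hold.
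\begin{enumerate}
\item[(a)] For some $p>0$ and all large $m$, $\Pb_\infty\{\sum_{k=1}^mL_{m,k}\ge p\zeta(m)\}\ge p$.
\item[(b)] If $c\ge1$ and $0<s<c^{-1/2}$, then $\Eb_\infty W_{1,m}^s\le C\zeta(m)^s$ for $m=1,2,4,\dots$.
\item[(c)] If $0<\rho\le1$ and $\rho^2c>1$, then $\Gamma^\rho_1(\infty)<\infty$ almost surely under $\Pb^\rho_1$.
\end{enumerate}
\end{lemma}

This lemma is also proved in the appendix. We write $\asymp$ for equality up to positive factors that depend only on $c$.

\begin{theorem}\label{t:order}
In the model \eqref{e:model}, as $\gamma\to\infty$,
\[
\inf_{\Ca}\SADD\asymp\inf_{\Ca}\WADD\asymp
\begin{cases}
\gamma,&0<c<1,\\
\gamma(\log\gamma)^{-1/2},&c=1,\\
\gamma^{2\sqrt c-c}(\log\gamma)^{-3\sqrt c/2},&1<c<c_*,\\
\gamma^{1/(c-1)},&c>c_*.
\end{cases}
\]
At $c=c_*$, both delays lie between constant multiples of the last two expressions.
\end{theorem}

\begin{proof}
\emph{Step 1: a lower bound of order $\zeta(\gamma)$ for every $c$.}
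Let $\tau\in\Ca$ and $\tau'=\tau\wedge J$. Take $p$ from Lemma~\ref{l:chaos}(a), and put $m=\lfloor p\gamma/2\rfloor$. Changing measure term by term gives
\begin{equation}\label{e:integral}
\SADD(\tau)\,\Eb_\infty\tau'\ge\sum_\nu\Eb_\nu(\tau'-\nu)^+=\sum_{n\ge1}\Eb_\infty\Bigl[\sum_{k\le n}L_{n,k};\ \tau'>n\Bigr].
\end{equation}
For $n\ge m$, the event $E_n=\{\sum_{k=n-m+1}^nL_{n,k}\ge p\zeta(m)\}$ is independent of $\Fc_{n-m}$ and has $\Pb_\infty$-probability at least $p$. Hence
\[
\Pb_\infty(E_n\cap\{\tau'>n\})\ge p\,\Pb_\infty\{\tau'>n-m\}-\Pb_\infty\{n-m<\tau'\le n\}.
\]
Summing over $n\ge m$, the right side of \eqref{e:integral} is at least $p\zeta(m)(p\Eb_\infty\tau'-m)$. Divide by $\Eb_\infty\tau'$ and let $J\to\infty$. This gives $\SADD(\tau)\ge p^2\zeta(m)/2\asymp\zeta(\gamma)$.

\emph{Step 2: the upper bound for $c<c_*$.}
For $c<1$, stop at time $N$. For $1\le c<c_*$, let $m$ range over the powers of two in $[1,N]$. For $\lambda>0$, define
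\[
\tau_W=N\wedge\inf\{k+2m-2:\ k\ge1,\ W_{k,m}>\lambda/m\},\qquad
\Sigma=\sum_m\Eb_\infty\min\{W_{1,m},\lambda/m\}.
\]
Each $W_{k,m}$ with $k\le N$ is at most the sum of two aligned blocks $W_{im+1,m}$, and at most $3N/m$ aligned blocks are involved. By Markov's inequality,
\begin{equation}\label{e:wfa}
\Pb_\infty\{\tau_W<N\}\le\sum_m\frac{3N}m\,\Pb_\infty\Bigl\{W_{1,m}>\frac{\lambda}{2m}\Bigr\}\le\frac{6N\Sigma}{\lambda}.
\end{equation}

The statistic $W_{1,m}$ increases in each observation. Setting the post-change means after time $m$ to zero, and then using stationarity under $\Pb_\infty$, gives
\[
\Pb_1\{W_{1,m}\le A\}\le\Eb_\infty[L_{m,1};W_{1,m}\le A]
=\frac1m\Eb_\infty\sum_{k=1}^mL_{k+m-1,k}\mathbf 1\{W_{k,m}\le A\}.
\]
The last sum is at most $W_{1,m}$. If $k_0$ is its first contributing index, it is also at most $W_{k_0,m}\le A$. Thus $\Pb_1\{W_{1,m}\le A\}\le m^{-1}\Eb_\infty\min\{W_{1,m},A\}$. Since $T\ge2m$ implies $W_{\nu,m}\le\lambda/m$, we obtain
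\begin{equation}\label{e:wdelay}
\WADD(\tau_W)\le1+\sum_m2m\,\Pb_1\{W_{1,m}\le\lambda/m\}\le1+2\Sigma.
\end{equation}

Because $c<1+\sqrt c$, there is $0<s<c^{-1/2}$ with $s(2\sqrt c-c)>1-s$. Take $\lambda=KN\zeta(N)$. By Lemma~\ref{l:chaos}(b),
\[
\Sigma\le C\sum_m\zeta(m)^s(\lambda/m)^{1-s}\le CK^{1-s}\zeta(N),
\]
since the summand is a positive power of $m$ up to logarithms. For a large fixed $K$, the right side of \eqref{e:wfa} is at most $1/2$. Then $\tau_W\in\Ca$, and \eqref{e:wdelay} gives $\WADD(\tau_W)=O(\zeta(\gamma))$.

\emph{Step 3: the upper bound for $c\ge c_*$.}
Put $\rho=1-1/c$ and $r=1/(c-1)$. Since $\psi_n(\rho)=-\rho H_n$, we have $L_{n,1}/L^\rho_{n,1}=e^{-H_n}(L^\rho_{n,1})^r$. The time $\sigma=\inf\{n\ge1:L^\rho_{n,1}\ge A\}$ is almost surely finite under both $\Pb_1$ and $\Pb^\rho_1$. Therefore, for $E\in\Fc_\sigma$,
\begin{equation}\label{e:identity}
\Eb_1[\sigma;E]=\Eb^\rho_1\bigl[\sigma e^{-H_\sigma}(L^\rho_{\sigma,1})^r;E\bigr],\qquad e^{-1}\le\sigma e^{-H_\sigma}\le1.
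\end{equation}
Use the CuSum procedure tuned to the \emph{attenuated} means $\rho\mu_j$, namely $\inf\{n:\max_{k\le n}L^\rho_{n,k}\ge\gamma\}$. Its mean time to false alarm is at least $\gamma$, by the bound of \cite[Lemma~II.2]{LTV} applied to the tilted model. Its worst-case delay is at most $\Eb_1\sigma$ with $A=\gamma$.

Under $\Pb_1^\rho$, the $j$th increment of $\log L^\rho_{n,1}$ is Gaussian with mean at most $c$ and variance at most $2c/j$. The supremum $U$ of these increments satisfies $\Pb_1^\rho\{U>c+y\}\le\sum_je^{-jy^2/(4c)}$ for $y>0$, so $\Eb^\rho_1e^{rU}<\infty$. Since $L^\rho_{\sigma,1}\le\gamma e^U$, \eqref{e:identity} gives $\Eb_1\sigma\le C\gamma^r$.

\emph{Step 4: the lower bound for $c>c_*$.}
With the same $\rho$, we have $\rho^2c=(c-1)^2/c>1$. By Lemma~\ref{l:chaos}(c), there is $K$ with $\Pb^\rho_\nu\{\Gamma^\rho_\nu(\infty)>K\}\le1/4$ for all $\nu$. Given $\tau\in\Ca$, choose $\nu$ as in \eqref{e:quarter}. Let $\sigma$ be the first $n\ge1$ with $L^\rho_{\nu+n-1,\nu}\ge\gamma/(8K)$. If $1\le T<\sigma$ and $\Gamma^\rho_\nu(\infty)\le K$, then $R^\rho_{\tau,\nu}\le\gamma/8$. Hence $\Pb^\rho_\nu\{T\ge\sigma\mid\tau\ge\nu\}\ge1/2$. Applying \eqref{e:identity} conditionally on $\Fc_{\nu-1}$, with $E=\{T\ge\sigma\}$, gives
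\[
\SADD(\tau)\ge\frac1{2e}\Bigl(\frac{\gamma}{8K}\Bigr)^r.\qedhere
\]
\end{proof}

The attenuation in Step 3 is needed. The procedure of \cite{LTV}, which is tuned to the true means, is polynomially suboptimal.

\begin{theorem}\label{t:cusum}
Let $c>1$ in \eqref{e:model}, and let $\tau_C=\inf\{n:\max_{k\le n}L_{n,k}\ge e^u\}$. If $\tau_C\in\Ca$, or if $u\ge(1-o(1))b$, then
\[
\liminf_{\alpha\to0}\frac{\log\Eb_1\tau_C}{\log\gamma}\ge\max_{1/c\le x\le1}\Bigl\{x-\frac{(cx-1)^2}{4cx}\Bigr\}>\chi(c).
\]
For $u\ge(1-o(1))b$, the same holds with any window limit.
\end{theorem}

\begin{proof}
Suppose first that $\tau_C\in\Ca$. Under $\Pb_\nu$, the time $\tau_C$ is finite. On $\{\tau_C\ge\nu\}$ we have $R_{\tau_C,\nu}\le e^{u^++U}\Gamma_\nu(\infty)$, where $U$ is the supremum of the increments of $S_\nu$. The variable $e^U\Gamma_\nu(\infty)$ is finite and independent of $\Fc_{\nu-1}$, and its law does not depend on $\nu$. Hence \eqref{e:quarter} with $\rho=1$ forces $u\ge b-C$. We may therefore assume $u\ge(1-o(1))b$. A window limit can only delay the alarm.

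Fix $x\in(1/c,1)$ and $\rho$ with $(cx)^{-1/2}<\rho<(1+1/(cx))/2$. Then $\rho<1$, $\rho^2c>1$ and $(2\rho-1)cx<1$. Put $n=\lfloor\gamma^x\rfloor$ and work under $\Pb^\rho_1$. We have
\[
\log L_{j,k}=\rho^{-1}\log L^\rho_{j,k}-(1-\rho)g(j-k+1).
\]
If $2k\le j\le n$, then $g(j)-g(j-k+1)\le c\log2$ and $L^\rho_{j,k}\le\Gamma^\rho_1(\infty)L^\rho_{j,1}$. Thus $\log L_{j,k}\le S_1(j)+O_P(1)$, uniformly in $j$ and $k$. By \eqref{e:lln}, all these values are below $u$ with probability tending to one.

For $k\le j<2k$, the process $L_{j,k}$ is a submartingale in $j$. Its final mean is $\exp(\rho\sum_{i\le k}\mu_i\mu_{i+k-1})\le e^{4c}$. By Doob's inequality, these pairs cause an alarm by time $n$ with probability at most $ne^{4c-u}\to0$.

Hence $\Pb^\rho_1\{\tau_C>n\}\to1$. The implication \eqref{e:untilt} holds for every fixed $\rho\in(0,1)$, and gives the exponent $x(1-(1-\rho)^2c)$. Letting $\rho\uparrow(1+1/(cx))/2$ proves the first inequality. Finally, $\chi(c)$ equals $x(1-(1-\rho)^2c)$ at $x=\min\{1,c/(c-1)^2\}>1/c$ and $\rho=(cx)^{-1/2}$. This $\rho$ is strictly less than $(1+1/(cx))/2$, which proves the second inequality.
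\end{proof}

For instance, at $c=4$ the minimax delay has order $\gamma^{1/3}$. The formula $g^{-1}(\log\gamma)$ would give $\gamma^{1/4}$, while CuSum needs at least $\gamma^{7/16-o(1)}$.

\section{Conclusion}\label{s:concl}

We extended the minimax theory of non-stationary change detection to sublinear information growth. Above logarithmic growth, the optimal delay is governed by a sum of Neyman--Pearson miss probabilities. At logarithmic growth, it is polynomial in the mean time to false alarm and has two phase transitions. Three questions remain open here. When $\log g^{-1}(x)$ is $o(x)$ but not $o(x/\log^2x)$, our bounds differ by a factor $(\log\gamma)^{o(1)}$. At $c=c_*$, we have not determined the power of $\log\gamma$. Finally, we have not treated unknown post-change parameters.

\appendix

\begin{proof}[\textbf{Proof of Lemma~\ref{l:local}}]
Write $S=S_\nu(n)$, $g=g_\nu(n)$ and $\psi=\psi_{\nu,n}$. The mean and variance of $S$ under $\Pb_\nu^\rho$ are $\psi'(\rho)$ and $\psi''(\rho)$. Since $\psi(1)=0$ and $\psi'(1-)=g$, Markov's inequality and Taylor's theorem give
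\begin{equation}\label{e:chernoff}
\log\Pb_\nu\{S\le t\}\le\kappa t+\psi(1-\kappa)\le-\kappa(g-t)+C_0\kappa^2g/2,\qquad 0\le\kappa\le\tfrac12.
\end{equation}
Taking $\kappa=\sqrt{h/b}$ shows that $g-t\le(1+C_0)\sqrt{hb}$.

Put $u=\min\{t,g\}$. On $[1/2,1)$ we have $b/(2C_0)\le\psi''\le2C_0b$. If $\eps_0$ is small, there is therefore $\rho=1-\kappa\in\Gc$ with $\kappa\le C\sqrt{h/b}$ and $|\psi'(\rho)-u|\le2C_0$. We take $\kappa=0$ if $t\ge g$. With $D=e^{\kappa t+\psi(\rho)}$, on $\Fc_{\nu+n-1}$ we have
\begin{equation}\label{e:rn}
\frac{d\Pb_\nu}{d\Pb^\rho_\nu}=De^{\kappa(S-t)},\qquad e^t\frac{d\Pb_\infty}{d\Pb^\rho_\nu}=De^{-\rho(S-t)}.
\end{equation}
The interval $I=(u-\sqrt{b/h},u]$ lies within $C\sqrt b$ of the tilted mean. By Assumption~\ref{a:be}, for some constant $C_1$ and small enough $\eps_0$,
\[
\Pb^\rho_\nu\{S\in I\}\ge\frac1{C_1\sqrt h}-\frac{2C_0}{\sqrt g}\ge\frac1{2C_1\sqrt h}.
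\]
On $\{S\in I\}$ we have $S\le t$ and $\kappa(S-t)\ge-C$. Hence $D\le C\sqrt h\,F$, and the first identity in \eqref{e:rn} gives \eqref{e:loc2}. Under $\Pb_\nu^\rho$, the variable $S$ falls in any unit interval with probability at most $C/\sqrt b$. The second identity therefore gives
\[
e^t\Pb_\infty\{S\ge t\}\le CDb^{-1/2}\sum_{i\ge0}e^{-\rho i},
\]
which proves \eqref{e:loc1}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:stable}}]
We drop the subscript $\nu$. By \eqref{e:growth}, for every $\delta>0$,
\begin{equation}\label{e:sum}
\sum_{n\ge0}e^{-\delta g(n)}\le\sum_{i\ge0}e^{-\delta i}g^{-1}(i+1)<\infty.
\end{equation}
By \eqref{e:dom}, the conditional mean of $M_j^{1/4}$ is at most $4/3$. Subadditivity of $x^{1/4}$ then gives
\[
\Eb^\rho\,\Gamma^\rho(\infty)^{1/4}\le\frac43\sum_{j\ge0}\exp\bigl\{\psi_j(v)-\tfrac34\psi_j(\rho)\bigr\},\qquad v=3\rho/4>1/2.
\]
Convexity and $\psi_j(0)=0$ give $\psi_j'(v)\ge\psi_j(v)/v$. Expanding at $v$, we get $\psi_j(\rho)\ge\frac43\psi_j(v)+\rho^2g(j)/(32C_0)$. The exponent is thus at most $-g(j)/(100C_0)$. Now \eqref{e:sum} and Markov's inequality prove \eqref{e:gamma}.

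Put $a_\pm=\alpha b^{\pm7}$ and $h=h_\alpha$. For \eqref{e:stable}, it suffices to prove
\begin{equation}\label{e:goal}
\sum_{n\ge0}\beta_n(a_-)\le e^{C\eta_\alpha}\sum_{n:\,g(n)\le2b}\beta_n(a_+).
\end{equation}
Indeed, $g^{-1}(2b)\le\gamma$, so $B_\nu(\alpha)$ and both sums in \eqref{e:stable} lie between the two sums in \eqref{e:goal}. The sum on the right is at least one, so additive errors of order $1/b$ are harmless.

If $g(n)\le b/2$, Chebyshev's inequality gives
\[
\beta_n(a_+)\ge\Pb_\nu\{S(n)\le3b/4\}-e^{3b/4}a_+\ge1-C/b.
\]
If $g(n)>2b$, then $t_n(a_-)\le3g(n)/4$ by \eqref{e:np}. Inequality \eqref{e:chernoff} holds for every $n$, and with $\kappa=1/(4C_0)$ it gives $\beta_n(a_-)\le e^{-g(n)/(32C_0)}$. By \eqref{e:sum}, these terms total at most $1/b$. The terms with $g(n)\le2b$ and $\beta_n(a_-)<e^{-h}$ also total at most $1/b$.

Now let $b/2<g(n)\le2b$ and $\beta_n(a_-)\ge e^{-h}$. Whenever $a<1/2$ and $\beta_n(a)\ge e^{-15h}$, \eqref{e:np} and \eqref{e:loc1} give
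\[
\beta_n(a)-\beta_n(2a)=\Pb_\nu\{t_n(2a)<S(n)\le t_n(a)\}\le2ae^{t_n(a)}\le C\sqrt{h/b}\,\beta_n(a).
\]
Start at $a_-$ and double the level $\lceil14\log_2b\rceil$ times, so that it reaches at least $a_+$. For small $\alpha$, each step loses at most half of $\beta_n$. By induction, $\beta_n\ge e^{-h}b^{-14}\ge e^{-15h}$ before each step, so the estimate applies throughout. Hence $\beta_n(a_+)\ge e^{-C\eta_\alpha}\beta_n(a_-)$, and \eqref{e:goal} follows.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:lln}}]
For small $s>0$, the two processes $\exp\{\pm sS_1(j)-\psi_j(\rho\pm s)+\psi_j(\rho)\}$ are mean-one martingales under $\Pb^\rho_1$. Uniformly in $1\le j\le n$,
\[
\psi_j(\rho\pm s)-\psi_j(\rho)=\bigl(\pm s(2\rho-1)+s^2\bigr)c\log j+o(\log n).
\]
By Ville's inequality, both martingales stay below $n^{s^2}$ with probability tending to one. The left side of \eqref{e:lln} is then at most $((c+1)s+o(1))\log n$. Letting $s\downarrow0$ proves \eqref{e:lln}.

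It follows that $\log L^\rho_{j,1}=\rho^2c\log(j+1)+o_P(\log n)$ uniformly in $0\le j\le n$. By \eqref{e:dom}, $\max_{j\le n}M_j\le n^2$ with probability tending to one, and $\Eb^\rho_1\min\{M_j,n^2\}\le1+2\log n$. Markov's inequality now gives
\[
\Gamma^\rho_1(n)\le n^{o_P(1)}\sum_{j\le n}(j+1)^{-\rho^2c}M_j\le n^{(1-\rho^2c)^++o_P(1)}.
\]
Multiplying by $\max_{j\le n}L^\rho_{j,1}$ proves \eqref{e:rmax}.
\end{proof}

The proof of Lemma~\ref{l:chaos} uses three published results.

\emph{Kahane's inequality} \cite{Kahane}. Let $Y,Y'$ be centered Gaussian vectors with $\Eb Y_iY_j\le\Eb Y_i'Y_j'$ for all $i,j$. Let $w_i\ge0$, and let $F\ge0$ be concave on $[0,\infty)$. Then
\[
\Eb F\Bigl(\sum_iw_ie^{Y_i-\Eb Y_i^2/2}\Bigr)\ge\Eb F\Bigl(\sum_iw_ie^{Y_i'-\Eb (Y_i')^2/2}\Bigr).
\]

\emph{Normalization of multiplicative chaos.} Let $\mathsf k$ be a smooth, nonnegative, compactly supported covariance function on $\mathbb R$ with $\mathsf k(0)=1$. Let $\mathsf X_m$ be the centered Gaussian field with covariance $\int_1^m\mathsf k(u(x-y))\,du/u$. Then
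\[
Z_m=\frac{m}{\zeta(m)}\int_0^1e^{\sqrt{2c}\,\mathsf X_m(x)-c\log m}\,dx
\]
converges in law to an almost surely positive limit. This is due to Kahane \cite{Kahane} for $c<1$, to Duplantier, Rhodes, Sheffield and Vargas \cite{DRSV} for $c=1$, and to Madaule, Rhodes and Vargas \cite[Thm.~2.2]{MRV} for $c>1$.

\emph{Branching random walk tails.} On the binary tree, let $G(v)$ be the sum of i.i.d.\ $\mathcal N(0,\log2)$ edge variables along the path to $v$. Put $V(v)=2|v|\log2-\sqrt2\,G(v)$. This walk is in the boundary case: $\Eb\sum_{|v|=1}e^{-V(v)}=1$ and $\Eb\sum_{|v|=1}V(v)e^{-V(v)}=0$. For $\theta>1$, $n\ge2$ and $x\ge1$, Madaule \cite[Prop.~2.1]{Madaule} proves that
\begin{equation}\label{e:brw}
\Pb\Bigl\{n^{3\theta/2}\sum_{|v|=n}e^{-\theta V(v)}\ge e^{\theta x}\Bigr\}\le C(1+x)e^{-x}.
\end{equation}
For $\theta=1$, the same bound holds with $n^{1/2}$ in place of $n^{3\theta/2}$. Indeed, $\Pb\{\inf_vV(v)<-x\}\le e^{-x}$. The sum restricted to paths that stay above $-x$ has mean at most $C(1+x)n^{-1/2}$, by the many-to-one formula and the ballot estimate \cite[Sec.~4]{Madaule}. Markov's inequality gives the claim.

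\begin{proof}[\textbf{Proof of Lemma~\ref{l:chaos}}]
(a) Under $\Pb_\infty$, we have $L_{m,k}=\exp(\sqrt{2c}\,Y_k-c\,\Eb Y_k^2)$ with $Y_k=\sum_{j=1}^{m-k+1}X_{k+j-1}/\sqrt j$. For $d=|k-l|$, splitting the sum at $j=d$ gives
\[
\Eb Y_kY_l\le\sum_{j=1}^m\frac1{\sqrt{j(j+d)}}\le3+\log\frac m{d+1}.
\]
Regard $Y_k$ as the value of a field on the cell $((k-1)/m,k/m]$. Points $x,y$ in cells $k,l$ satisfy $|x-y|\le(d+1)/m$. Since $\mathsf k(u)\ge\max\{0,1-C|u|\}$,
\[
\Eb\,\mathsf X_m(x)\mathsf X_m(y)\ge\log\frac m{d+1}-C.
\]
Adding to $\mathsf X_m$ one independent centered Gaussian variable of large fixed variance therefore gives a field whose covariance dominates that of $Y$. Apply Kahane's inequality to Riemann sums and pass to the limit. This gives
\[
\Eb_\infty\min\Bigl\{1,\frac1{\zeta(m)}\sum_{k\le m}L_{m,k}\Bigr\}\ge\Eb\min\{1,\Lambda Z_m\},
\]
where $\Lambda$ is an independent lognormal variable with a fixed law. The right side has a positive limit, so it exceeds $2p$ for some $p>0$ and all large $m$. Part (a) follows from $\min\{1,y\}\le p+\mathbf 1\{y\ge p\}$.

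(b) The cases $m\le2$ are trivial, so let $m=2^n$ with $n\ge2$. The terms of $W_{1,m}$ have the same exponential form, now with $Y_k=\sum_{j=1}^mX_{k+j-1}/\sqrt j$. For $d=|k-l|<m$,
\[
\Eb Y_kY_l=\sum_{j=1}^{m-d}\frac1{\sqrt{j(j+d)}}\ge\sum_{j=d+1}^m\frac1j\ge\log\frac m{d+1}.
\]
Number generation $n$ of the tree from left to right. If vertices $k$ and $l$ have their last common ancestor in generation $i$, then $d+1\le m2^{-i}$. Their $G$-covariance $i\log2$ is thus at most $\Eb Y_kY_l$. By Kahane's inequality,
\[
\Eb_\infty W_{1,m}^s\le\Eb\Bigl(m^{2\sqrt c-c}\sum_{|v|=n}e^{-\sqrt c\,V(v)}\Bigr)^s.
\]
Since $s\sqrt c<1$, integrating \eqref{e:brw} with $\theta=\sqrt c$, or its version for $\theta=1$, bounds this by $C\zeta(m)^s$.

(c) Under $\Pb^\rho_1$, the process $\log L^\rho_{j,1}-\rho^2cH_j$ has the law of a Brownian motion sampled at the times $2\rho^2cH_j$. Hence, for some $\delta>0$, almost surely $L^\rho_{j,1}\ge j^{1+\delta}$ for all large $j$. By \eqref{e:dom} and the Borel--Cantelli lemma, $M_j\le j^2$ for all large $j$. Moreover,
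\[
\Eb^\rho_1\sum_{j\ge1}j^{-1-\delta}\min\{M_j,j^2\}\le\sum_{j\ge1}j^{-1-\delta}(1+2\log j)<\infty.
\]
The series in \eqref{e:dom} therefore converges almost surely.
\end{proof}

\end{document}
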